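# Splitting the Budget Is Nearly Optimal among Laplace Strategies for Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to release marginals under pure differential privacy is to add independent Laplace noise to a fixed set of "strategy" queries and recover the marginals from the answers. Cormode, Procopiuc, Srivastava and Yaroslavtsev avoid the costly search for the best strategy by fixing one and dividing the privacy budget by a closed formula. We bound what this shortcut loses when the strategy is the workload itself.

For one- and two-way marginals, over arbitrary domains and with arbitrary weights, no strategy reduces the error by more than an absolute constant factor. For $k$-way marginals with $k\ge3$ and $K$ cells in total, the factor is at most $2^{O(k)}(\log K)^{k/2-1}$. Exponential dependence on $k$ is necessary. The logarithm disappears when each strategy query is a product over attributes. For a fixed workload, the factor tends to 1 as all domains grow.

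These bounds are for unbiased linear recovery. For $\varepsilon\le1$, the first two extend to arbitrary recovery, in the worst case over databases. In particular, the best Laplace strategy for all $k$-way marginals of $d$ bits has error $\Theta(d^2/\varepsilon)$ for $k=2$ and $\tilde\Theta(d^k/\varepsilon)$ for every fixed $k$.

## 1 Introduction

Many methods for publishing contingency tables privately share one design. They choose a strategy matrix $S$, perturb the answers $Sx$ with independent Laplace noise, and compute the requested tables from the result. The matrix mechanism [13] asks for the best $S$, a search over matrices with one column for every possible record.

Cormode et al. [6] instead fix $S$ and optimize the share of the privacy budget given to each row. In the simplest case, every requested marginal is measured directly with its own share. We call this the *direct mechanism*. For a weighted sum of variances, its optimal shares are proportional to cube roots. We ask how much better an unrestricted strategy could be.

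**Example.** Take six binary attributes and all 15 two-way marginals. The direct mechanism gives each table the budget $\varepsilon/15$, so each cell has variance $450/\varepsilon^2$. If we instead measure the 64 base counts, each cell is a sum of 16 noisy counts and has variance $32/\varepsilon^2$. To match this, the direct mechanism would need $\varepsilon/4$ per table, or $3.75\varepsilon$ in total. We say that the base counts have *gain* 3.75. Covering many attributes by small blocks, as in PriView [19], keeps a gain of this kind as the number $d$ of attributes grows. Could some other strategy have a gain that grows with $d$? For two-way marginals, we show that none does. ∎

**Earlier lower bounds.** For all $k$-way marginals of $d$ bits, with $k$ fixed, the error in [6] is $O(d^k/\varepsilon)$. That paper asks about the gap to the $\tilde\Omega(d^{k/2}/\varepsilon)$ lower bound of [10]. The singular value bound for the matrix mechanism [14] also has order $d^{k/2}/\varepsilon$.

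Bounds that apply to all private mechanisms cannot close this gap for $k\ge 2$. Geometric mechanisms, which do not use independent Laplace noise, achieve $\tilde O(d^{(k+1)/2}/\varepsilon)$ [9, 17], and efficient ones are known for second moments [7]. With Gaussian noise, optimal strategies for marginals are known exactly [12, 21], but they solve a different optimization problem.

The closest work concerns Laplace strategies for prefix sums [1, 4, 15]. In particular, Bhowmik and Hasan [4] handle arbitrary real strategies by summing the $2/3$ powers of the sizes of rank-one terms. We use the same quantity, and bound it for marginals by a different method.

**Our Contributions.** A mechanism with gain $G$ is matched by a direct mechanism to within a factor $G$ on all of its marginals simultaneously. A bound on the gain therefore covers every choice of weights. For unbiased linear recovery we prove the following.

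- The gain on marginals of order at most two is bounded by an absolute constant (Theorem 3.5).
- On $k$-way marginals with $k\ge3$, it is at most $2^{O(k)}\Lambda^{k/2-1}$, where $\Lambda=\frac1k\log_qK$. Here $K$ is the total number of cells and $q$ is the smallest domain size (Theorem 3.5).
- If every strategy row is a product over attributes, the gain on marginals of order at most $k$ is at most $23^k$ (Theorem 3.2). Such strategies can have gain at least $(3/2)^k$.
- For any fixed collection of marginals, the gain is at most $1+o(1)$ as $q\to\infty$ (Theorem 4.3).

For $\varepsilon\le1$, the first two bounds hold up to a constant for arbitrary recovery, when error is measured in the worst case over databases of unbounded size (Theorem 3.6).

**Organization.** Section 2 fixes the model. Section 3 develops the lower bound method, and Section 4 applies it to noise budgeting. Section 5 states what remains open. Three proofs are deferred to the appendix.

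## 2 Definitions

Attribute $a\in[d]$ takes values in $[q_a]$, where $q_a\ge2$. Let $q=\min_aq_a$ and $U=\prod_a[q_a]$. A database is a vector $x\in\mathbb Z_{\ge0}^U$, and neighboring databases differ by adding or removing one record.

For $\alpha\subseteq[d]$, the marginal $C^\alpha x$ has *order* $|\alpha|$ and $n_\alpha=\prod_{a\in\alpha}q_a$ cells. A workload $\mathcal W$ is a nonempty set of marginals, and $K=\sum_{\alpha\in\mathcal W}n_\alpha$. Unmarked vector norms are Euclidean.

**Definition 2.1.** A *Laplace strategy mechanism* with privacy $\varepsilon$ has a real matrix $S$ and budgets $\varepsilon_i>0$, chosen independently of the data, with
$$\sum_i|S_{iu}|\,\varepsilon_i\le\varepsilon\qquad\text{for all }u\in U.$$
It measures $z=Sx+\nu$, where the $\nu_i$ are independent Laplace variables of variance $2/\varepsilon_i^2$, and outputs estimates $y^\alpha(z)$ for $\alpha\in\mathcal W$. It is *linear* if $y^\alpha=R^\alpha z$ with $R^\alpha S=C^\alpha$.

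The displayed condition is the constraint used in [6]. It says exactly that $z$ is $\varepsilon$-differentially private. The number of rows is finite but unrestricted.

**Definition 2.2.** The *error* $\sigma_\alpha$, the *effective share* $g_\alpha$ and the *gain* $G$ are given by
$$\sigma_\alpha^2=\sup_x\frac{\mathbb E\|y^\alpha-C^\alpha x\|^2}{n_\alpha},\qquad g_\alpha=\frac{\sqrt2}{\varepsilon\sigma_\alpha},\qquad G=\sum_{\alpha\in\mathcal W}g_\alpha .$$

A direct mechanism with budgets $\varepsilon_\alpha$ summing to $\varepsilon$ has $g_\alpha=\varepsilon_\alpha/\varepsilon$ and $G=1$.

**Normalization.** Rescale the rows so that every $\varepsilon_i$ equals $\varepsilon$, and view row $i$ as a function $s_i:U\to\mathbb R$. For a linear mechanism,
$$\sum_i|s_i(u)|\le1\quad\text{for all }u,\qquad g_\alpha=\frac{\sqrt{n_\alpha}}{\|R^\alpha\|_F}.\tag{1}$$

**Two matrix facts.** Let $\Phi(A)$ be the sum of the $2/3$ powers of the singular values of $A$. We use two classical inequalities.

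- $\Phi(A+B)\le\Phi(A)+\Phi(B)$ (Rotfel'd; see [3, §IV.2]).
- For square $A$, the $2/3$ powers of the moduli of the eigenvalues sum to at most $\Phi(A)$ (Weyl; see [3, §II.3]).

If a product $RC$ has $n$ rows, its singular values sum to at most $\|R\|_F\|C\|_F$. Hölder's inequality then gives $\Phi(RC)\le(n\|R\|_F^2\|C\|_F^2)^{1/3}$. Hence, for vectors $r_i\in\mathbb R^n$,
$$\Phi\Big(\sum_ir_i(c_i+c_i')^T\Big)\le\sum_i(\|r_i\|\,\|c_i\|)^{2/3}+\Big(n\sum_i\|r_i\|^2\sum_i\|c_i'\|^2\Big)^{1/3}.\tag{2}$$

## 3 Our Framework

Mechanisms are linear and normalized until Section 3.4. We look for a random linear map that sends the workload to a triangular matrix with a large diagonal, and sends each strategy row to a short vector. Only the $2/3$ moment of its length will matter, so rare large values are harmless.

### 3.1 Certificates

Split the domain of attribute $a$ into $h_a=\lfloor q_a/2\rfloor\ge q_a/3$ pairs, with at most one value left over. For $j\in[h_a]$, put
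$$\xi_{a,j}(u)=\mathbf 1[u_a=2j-1]-\mathbf 1[u_a=2j].$$
A *contrast* of $\alpha$ is a product $\xi_{\alpha,\mathbf j}=\prod_{a\in\alpha}\xi_{a,j_a}$. There are $h_\alpha\ge n_\alpha/3^{|\alpha|}$ of them. Each is a signed sum of $2^{|\alpha|}$ cells, and different contrasts of $\alpha$ use disjoint cells. All contrasts are orthogonal under the uniform distribution on $U$.

Given numbers $\tau_{a,j}\in[-1,1]$, draw the attributes independently as follows. The values $2j-1$ and $2j$ have probabilities $(1+\tau_{a,j})/q_a$ and $(1-\tau_{a,j})/q_a$, and a leftover value has probability $1/q_a$. Write $\mathbb E_\tau$ for expectation under this distribution. Then
$$\mathbb E_\tau\,\xi_{\alpha,\mathbf j}=\frac{2^{|\alpha|}}{n_\alpha}\prod_{a\in\alpha}\tau_{a,j_a}.\tag{3}$$

**Lemma 3.1.** Let $I$ index the contrasts of the marginals in $\mathcal W$, and let $T:\mathbb R^U\to\mathbb R^I$ be a random linear map. Suppose that, for some numbers $\kappa_\alpha>0$:

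1. The matrix with rows $T\xi_t$, $t\in I$, is triangular. Its diagonal entry $D_t$ at $t=(\alpha,\mathbf j)$ satisfies $\mathbb E|D_t|^{2/3}\ge(\kappa_\alpha2^{|\alpha|}/n_\alpha)^{2/3}$.
2. We can write $Ts_i=c_i+c_i'$, where $\sum_i(\mathbb E\|c_i\|^{2/3})^{3/2}\le\Gamma_1$ and $|I|\sum_i\mathbb E\|c_i'\|^2\le\Gamma_2^2$.

Then
$$\sum_{\alpha\in\mathcal W}\kappa_\alpha\,(2/27)^{|\alpha|/2}\,g_\alpha\le\big(\Gamma_1^{2/3}+\Gamma_2^{2/3}\big)^{3/2}.$$

*Proof.* Signed sums of rows of $R^\alpha$ give nonzero vectors $R_t$ with $\xi_t=\sum_iR_{ti}s_i$. By Cauchy–Schwarz,
$$\sum_{\mathbf j}\|R_{\alpha,\mathbf j}\|^2\le2^{|\alpha|}\|R^\alpha\|_F^2=2^{|\alpha|}n_\alpha/g_\alpha^2.$$
Define
$$\lambda_t=\frac{\kappa_\alpha2^{|\alpha|}}{n_\alpha},\qquad B=\sum_t\frac{\lambda_t}{\|R_t\|},\qquad w_t=\Big(\frac{\lambda_t}{\|R_t\|^3}\Big)^{1/2},\qquad r_i=(w_tR_{ti})_{t\in I}.$$
Then $\sum_i\|r_i\|^2=B$. The matrix $A=\sum_ir_i(Ts_i)^T$ has rows $w_tT\xi_t$. Weyl's inequality gives
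$$\mathbb E\,\Phi(A)\ge\sum_t(w_t\lambda_t)^{2/3}=B.$$
By (2) and the inequalities of Hölder and Jensen, $\mathbb E\,\Phi(A)\le B^{1/3}(\Gamma_1^{2/3}+\Gamma_2^{2/3})$. So $B\le(\Gamma_1^{2/3}+\Gamma_2^{2/3})^{3/2}$.

Finally, by convexity,
$$\sum_{\mathbf j}\frac1{\|R_{\alpha,\mathbf j}\|}\ge\frac{h_\alpha^{3/2}}{\big(\sum_{\mathbf j}\|R_{\alpha,\mathbf j}\|^2\big)^{1/2}}\ge54^{-|\alpha|/2}\,n_\alpha g_\alpha.$$
Multiplying by $\kappa_\alpha2^{|\alpha|}/n_\alpha$ and summing over $\alpha$ shows that the left side of the claim is at most $B$. ∎

### 3.2 Product strategies

A *product strategy* is one whose rows all have the form $s(u)=\prod_a\phi_a(u_a)$. Examples are base counts, marginals of any order, Fourier coefficients, tensor-product wavelets and hierarchies of boxes. The unions of Kronecker products used by HDMM [16] are also of this form.

**Theorem 3.2.** Every linear mechanism with a product strategy satisfies
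$$\sum_{\alpha\in\mathcal W}23^{-|\alpha|}g_\alpha\le1.$$

*Proof.* Choose the $\tau_{a,j}$ independently and uniformly from $\{\pm\frac12\}$, and set
$$(Ts)_{\alpha,\mathbf j}=6^{-|\alpha|}\Big(\prod_{a\in\alpha}\frac{\partial}{\partial\tau_{a,j_a}}\Big)\mathbb E_\tau s.$$
Order the contrasts by $|\alpha|$. By (3), condition 1 of Lemma 3.1 holds with $\kappa_\alpha=6^{-|\alpha|}$.

For a product row, write $\mathbb E_\tau\phi_a=m_a+Z_a$, where $Z_a=\sum_jv_{a,j}\tau_{a,j}$. Both $|m_a|$ and $\|v_a\|_1$ are at most the uniform average $\mathbb E|\phi_a|$. Expanding the product on the right shows that
$$\|Ts\|^2\le\prod_a\big((m_a+Z_a)^2+\|v_a\|^2/36\big).$$
We claim that the cube root of factor $a$ has expectation at most $(\mathbb E|\phi_a|)^{2/3}$.

Drop the index $a$, and scale so that $\mathbb E|\phi|=1$ and $0\le m\le1$. Then $|Z|\le\frac12$, so $|m+Z|\le1+Z$. The derivative of the cube root is less than 1 on $[\frac14,\infty)$. Therefore
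$$\big((m+Z)^2+\|v\|^2/36\big)^{1/3}\le(1+Z)^{2/3}+\|v\|^2/36.$$
The variable $Z$ is symmetric, and all nonconstant even terms in the binomial series of $(1+Z)^{2/3}$ have negative coefficients. Hence
$$\mathbb E(1+Z)^{2/3}\le1-\mathbb EZ^2/9=1-\|v\|^2/36,$$
which proves the claim.

By independence, $(\mathbb E\|Ts_i\|^{2/3})^{3/2}\le\mathbb E|s_i|$. These quantities sum to at most 1 by (1). Apply Lemma 3.1 with $\Gamma_1=1$ and $\Gamma_2=0$, and note that $6\sqrt{27/2}<23$. ∎

### 3.3 Arbitrary strategies

For a general row, we smooth before differentiating. Two derivatives can then be taken at a cost independent of the dimension.

Give $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ the uniform probability measure, and let $\Delta$ be the Laplacian. For $b\in\{0,1,2\}$ and $f\in L^2(\mathbb T^n;\mathbb R^r)$, define
$$\mathcal R_bf=\big(\partial_J(1-\Delta)^{-1}f\big)_{J\subseteq[n],\,|J|=b},\qquad\partial_J=\prod_{j\in J}\partial_j.$$
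This is a contraction on $L^2$, because its squared multiplier at frequency $\omega$ is at most $\|\omega\|^{2b}/(1+\|\omega\|^2)^2$.

The next lemma uses the obstacle method that Ouyang, Spector and Stockdale [18] applied to Riesz transforms. We prove the variant we need.

**Lemma 3.3.** For all $t>0$, we have $\Pr[\|\mathcal R_bf\|>t]\le2\,\mathbb E\|f\|/t$. Consequently,
$$\mathbb E\|\mathcal R_bf\|^{2/3}\le3\,(2\,\mathbb E\|f\|)^{2/3}.$$

*Proof.* Minimize $\langle f-\psi,(1-\Delta)^{-1}(f-\psi)\rangle$ over functions $\psi$ with $\|\psi\|\le t$ pointwise. The objective is convex and continuous, and the feasible set is weakly compact in $L^2$. So a minimizer $\psi$ exists.

Let $v=(1-\Delta)^{-1}(f-\psi)$, which lies in the Sobolev space $H^2$, and let $\Omega=\{v\ne0\}$. Optimality gives $\langle v,\psi'-\psi\rangle\le0$ for every feasible $\psi'$. Thus $\psi=tv/\|v\|$ almost everywhere on $\Omega$.

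The gradient of a Sobolev function vanishes almost everywhere on its zero set [8, Lemma 7.7]. Applying this twice, the first and second derivatives of $v$ vanish almost everywhere outside $\Omega$. There we have $\psi=f$ and $\mathcal R_bf=\mathcal R_b\psi$.

For $\eta>0$, the map $\varphi_\eta(v)=v/\sqrt{\|v\|^2+\eta}$ has a bounded positive semidefinite Jacobian. Integration by parts gives $\langle(1-\Delta)v,\varphi_\eta(v)\rangle\ge0$. Letting $\eta\to0$, we obtain
$$\mathbb E\Big[\mathbf 1_\Omega\,(f-\psi)\cdot\frac v{\|v\|}\Big]\ge0,\qquad\text{so}\qquad t\Pr[\Omega]\le\mathbb E\big[\mathbf 1_\Omega\|f\|\big].$$
It follows that $\mathbb E\|\psi\|\le\mathbb E\|f\|$, and hence $\mathbb E\|\psi\|^2\le t\,\mathbb E\|f\|$. By Chebyshev's inequality,
$$\Pr[\|\mathcal R_bf\|>t]\le\Pr[\Omega]+\mathbb E\|\psi\|^2/t^2\le2\,\mathbb E\|f\|/t.$$
The moment bound follows from $\int_0^\infty\frac23t^{-1/3}\min(1,c/t)\,dt=3c^{2/3}$. ∎

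For the other $k-2$ attributes we use a form of Bonami's inequality [5]. The saving of $\ln q$ is analogous to the Kearns–Saul bound [11]. The proof is in Appendix A.

**Lemma 3.4.** Let $F=\sum_tc_t\xi_t$ be a combination of contrasts of order $l$. For every even $p\ge2$, under the uniform distribution on $U$,
$$\|F\|_{L^p}\le(p/\ln q)^{l/2}\|c\|.$$

**Theorem 3.5.** Let $\mathcal W$ consist of marginals of order $k$. Every linear Laplace strategy mechanism satisfies
$$G\le168\cdot4^k\quad(k\le2),\qquad\qquad G\le168\cdot40^k\,\Lambda^{k/2-1}\quad(k\ge3),$$
where $\Lambda=\frac1k\log_qK\ge1$.

For a workload with several orders, add the bounds for each order. The second bound is $2^{O(k)}$ when, for example, all attributes have the same number $q\ge d^{\Omega(1)}$ of values.

*Proof.* Let $b=\min(k,2)$. Split the attributes into sets $X$ and $Y$, and let $\mathcal W'=\{\alpha\in\mathcal W:|\alpha\cap X|=b\}$. For $k\le2$, take $Y=\emptyset$, so that $\mathcal W'=\mathcal W$. For $k\ge3$, a uniformly random split keeps each $\alpha$ with probability at least $2^{-k}$. We may therefore fix a split with
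$$\sum_{\alpha\in\mathcal W'}g_\alpha\ge2^{-k}G.\tag{4}$$
We apply Lemma 3.1 to $\mathcal W'$.

*The map.* Choose independent uniform angles $\theta_{a,j}$ for $a\in X$. Put $\tau_{a,j}=\cos\theta_{a,j}$ for $a\in X$, and $\tau_{a,j}=0$ for $a\in Y$. For $s:U\to\mathbb R$, define
$$f_s(\theta)=\big(\mathbb E_\tau[s\,\xi]\big)_\xi,$$
where $\xi$ ranges over the contrasts of order $k-b$ on $Y$. When $k\le2$, the only such contrast is the constant 1.

A contrast $(\alpha,\mathbf j)$ of $\mathcal W'$ is determined by the set $J=\{(a,j_a):a\in\alpha\cap X\}$ together with its factor on $Y$. It therefore names one coordinate of $\mathcal R_bf_s(\theta)$. Let $Ts$ be the restriction of $\mathcal R_bf_s(\theta)$ to these coordinates.

*The workload.* Let $s=\xi_{\alpha,\mathbf j}$. By (3) and orthogonality, $f_s$ has a single nonzero coordinate, equal to
$$\frac{2^k}{n_\alpha}\prod_{(a,j)\in J}\cos\theta_{a,j}.$$
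This is an eigenfunction of $1-\Delta$ with eigenvalue $b+1$. It is annihilated by $\partial_{J'}$ for every other set $J'$ of size $b$. The matrix in Lemma 3.1 is thus diagonal, with entries
$$\frac{(-1)^b\,2^k}{(b+1)n_\alpha}\prod_{(a,j)\in J}\sin\theta_{a,j}.$$
We have $\mathbb E|\sin\theta|^{2/3}\ge2/\pi$ and $\frac13(2/\pi)^3>\frac1{12}$. So condition 1 holds with $\kappa_\alpha=1/12$.

*The strategy.* Write $f_i=f_{s_i}$ and $\mu_i(\theta)=\mathbb E_\tau|s_i|$. By (1), $\sum_i\mu_i(\theta)\le1$. We find a decomposition $f_i=f_i'+f_i''$ such that, pointwise,
$$\|f_i'\|\le\Gamma\mu_i,\qquad\sum_i\|f_i''\|^2\le\Gamma^2/K.\tag{5}$$
For $k\le2$, take $f_i''=0$ and $\Gamma=1$.

For $k\ge3$, let $p$ be the least even integer with $p\ge(\ln K)/k$. Then $K^{1/p}\le e^k$, and $p/\ln q\le\Lambda+2/\ln2\le4\Lambda$. The attributes in $Y$ are uniform under $\mathbb E_\tau$, and $|s_i|\le1$. Hölder's inequality and Lemma 3.4 give
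$$\|f_i\|=\max_{\|c\|=1}\mathbb E_\tau\Big[s_i\sum_\xi c_\xi\,\xi\Big]\le(4\Lambda)^{k/2-1}\mu_i^{1-1/p}.$$
Put $f_i'=f_i\,\mathbf 1[\mu_i\ge1/K]$ and $\Gamma=e^k(4\Lambda)^{k/2-1}$. The first part of (5) is immediate. The second follows from
$$\sum_{i:\,\mu_i<1/K}\mu_i^{2-2/p}\le K^{-1+2/p}\le e^{2k}/K.$$

*Conclusion.* Let $c_i$ and $c_i'$ be the restrictions of $\mathcal R_bf_i'$ and $\mathcal R_bf_i''$. By (5) and Lemma 3.3, we can take $\Gamma_1=2\cdot3^{3/2}\Gamma$. By (5), the $L^2$ contraction and $|I|\le K$, we can take $\Gamma_2=\Gamma$. Since $(3\cdot2^{2/3}+1)^{3/2}<14$, Lemma 3.1 gives
$$\sum_{\alpha\in\mathcal W'}g_\alpha\le168\,(27/2)^{k/2}\,\Gamma.$$
This proves the case $k\le2$. For $k\ge3$, combine it with (4) and $4e\sqrt{27/2}<40$. ∎

### 3.4 Arbitrary recovery

Recovery is often nonlinear, for example when counts must be nonnegative or integral. In the worst case this helps by at most a constant factor.

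**Theorem 3.6.** Let $0<\varepsilon\le1$. Suppose a Laplace strategy mechanism with privacy $\varepsilon$ and arbitrary, possibly randomized, recovery has finite errors $\sigma_\alpha$. Then some linear Laplace strategy mechanism with privacy $\varepsilon$ has error at most $90\sigma_\alpha$ for every $\alpha\in\mathcal W$.

The bounds of Theorem 3.5, multiplied by 90, therefore hold for every recovery rule when $\varepsilon\le1$.

The proof, in Appendix A, changes the strategy. The new rows are Haar coefficients of likelihood ratios, and the point is that their $\ell_1$ sensitivity is still $O(\varepsilon)$. The use of likelihood ratios follows the Hammersley–Chapman–Robbins argument. Averaging over translates of the database is familiar from reductions to oblivious mechanisms [2].

## 4 Bounds for Marginals

### 4.1 Optimality of noise budgeting

**Corollary 4.1.** Suppose a mechanism has privacy $\varepsilon$, finite errors $\sigma_\alpha$ and gain $G$. Then a direct mechanism with privacy $\varepsilon$ has errors $G\sigma_\alpha$. Moreover, for all weights $w_\alpha>0$,
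$$\sum_{\alpha}w_\alpha n_\alpha\sigma_\alpha^2\ \ge\ \frac1{G^2}\cdot\frac2{\varepsilon^2}\Big(\sum_\alpha(w_\alpha n_\alpha)^{1/3}\Big)^3.$$

*Proof.* For the first claim, use the budgets $\varepsilon g_\alpha/G$. For the second, Hölder's inequality gives
$$\sum_\alpha(w_\alpha n_\alpha)^{1/3}\le\Big(\sum_\alpha w_\alpha n_\alpha/g_\alpha^2\Big)^{1/3}G^{2/3}.\qquad∎$$

Without the factor $1/G^2$, the right side is exactly the weighted variance under the budgets $\varepsilon_\alpha\propto(w_\alpha n_\alpha)^{1/3}$ of [6]. On marginals of order at most two, that formula is therefore a constant-factor approximation to the full Laplace matrix mechanism.

The exponential dependence on $k$ in Theorems 3.2 and 3.5 is necessary. Take all $k$-way marginals of $3k$ bits, for which $\Lambda\le4$, and measure the base counts. Each cell sums $4^k$ noisy counts, so
$$G=\binom{3k}k2^{-k}\ge(3/2)^k.$$

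### 4.2 All $k$-way marginals

The next bound uses the error measure of [6, Table 1].

**Corollary 4.2.** Let $\mathcal W$ be all $k$-way marginals of $d$ bits, with $2\le k\le d$. For every linear Laplace strategy mechanism, the average over $\alpha$ of $\mathbb E\|y^\alpha-C^\alpha x\|_1$ is at least
$$\frac{2^{-O(k)}}{\varepsilon}\binom dk\Big(\log_2\frac{2ed}k\Big)^{1-k/2}.$$
For product strategies, the logarithmic factor can be omitted.

*Proof.* The error in a cell is a combination of independent Laplace variables, so its fourth moment is at most six times its squared variance. By Hölder's inequality, its mean absolute value is at least its standard deviation divided by $\sqrt6$. Summing over cells gives $\mathbb E\|y^\alpha-C^\alpha x\|_1\ge\sigma_\alpha/\sqrt6$.

The average of the $\sigma_\alpha$ is at least their harmonic mean, which is $\sqrt2\binom dk/(\varepsilon G)$. Apply Theorem 3.5 with $\Lambda\le\log_2(2ed/k)$, or Theorem 3.2. ∎

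| Mechanisms | $k=2$ | Fixed $k\ge3$ |
|---|---|---|
| Direct or Fourier strategy [6] | $O(d^2)$ | $O(d^k)$ |
| **Any Laplace strategy** (Corollary 4.2) | $\Omega(d^2)$ | $\Omega(d^k/\log^{k/2-1}d)$ |
| **Any product strategy** (Corollary 4.2) | $\Omega(d^2)$ | $\Omega(d^k)$ |
| Unrestricted pure privacy [9, 17] | $\tilde O(d^{3/2})$ | $\tilde O(d^{(k+1)/2})$ |
| Lower bound quoted in [6], from [10] | $\tilde\Omega(d)$ | $\tilde\Omega(d^{k/2})$ |

*Table 1: Error per marginal, multiplied by $\varepsilon$, for $d$ binary attributes.*

Within the framework of [6], no choice of strategy, budgets and recovery matrix improves the exponent $k$. The whole framework loses a factor $\tilde\Omega(d^{(k-1)/2})$ against unrestricted pure privacy.

### 4.3 Large domains

The constants above are large, and we have not optimized them. On sufficiently large domains the true constant is 1, whatever the orders of the marginals.

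**Theorem 4.3.** Let $\mathcal W$ consist of $\ell$ marginals of arbitrary orders, and suppose $q\ge256\ell$. Every linear Laplace strategy mechanism satisfies
$$G\le1+O\big((\ell^9/q)^{1/8}\big),$$
with an absolute implied constant.

The proof is in Appendix A. By Corollary 4.1, cube-root budgeting is then optimal among linear Laplace strategy mechanisms up to a factor $1+o(1)$ as $q/\ell^9\to\infty$.

## 5 Concluding Remarks

For linear recovery, the largest gain on marginals of order at most two is a constant. At order $k$, the largest gain is $2^{\Theta(k)}$ among product strategies, and also among all strategies when $K\le q^{Ck}$ for a fixed $C\ge4$.

One case is not settled. For $k\ge3$, small domains and strategies that are not products, we do not know whether the factor $\Lambda^{k/2-1}$ is needed. The first open instance is all three-way marginals of $d$ bits, where the best error lies between $\Omega(d^3/(\varepsilon\sqrt{\log d}))$ and $O(d^3/\varepsilon)$.

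Our bounds concern strategies fixed in advance. They do not restrict methods that select queries from the data or exploit a bound on the number of records; see [20] for such methods.

## A Omitted Proofs

**Proof of Lemma 3.4.** First consider one attribute, with real numbers $A$ and $c_j$. The variable $Z=\sum_jc_j\xi_{a,j}$ is symmetric, and $\mathbb EZ^{2r}\le(2/q)\|c\|^{2r}$ for $r\ge1$.

For $1\le r\le p/2$,
$$\binom p{2r}\Big/\binom{p/2}r=\frac{(p-1)(p-3)\cdots(p-2r+1)}{1\cdot3\cdots(2r-1)}\le\frac{p^r}{r!}.$$
Also $(\ln q)^r/r!\le q/2$, because $\max_{y>0}e^{-y}y^r/r!\le1/\sqrt{2\pi r}<\frac12$. Comparing binomial expansions term by term gives
$$\mathbb E(A+Z)^p\le\Big(A^2+\frac p{\ln q}\|c\|^2\Big)^{p/2}.$$
Now write $F=A+\sum_jF_j\xi_{a,j}$, where $A$ and the $F_j$ depend only on the other attributes. Apply the last inequality conditionally, followed by the triangle inequality in $L^{p/2}$:
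$$\|F\|_{L^p}^2\le\|A\|_{L^p}^2+\frac p{\ln q}\sum_j\|F_j\|_{L^p}^2.$$
Here $A$ has order $l$ and each $F_j$ has order $l-1$. Induction on the number of attributes completes the proof. ∎

**Proof of Theorem 3.6.** Averaging over the randomness of the recovery cannot increase squared error, so we may assume it is deterministic. Rescale the rows so that each $\nu_i$ has density $e^{-|\nu_i|}/2$. Then $\sum_i|S_{iu}|\le\varepsilon$ for every $u$.

*An exact identity.* Put $L_s(t)=e^{|t|-|t-s|}$. The likelihood ratio for adding record $u$ is the bounded function $L^u(\nu)=\prod_iL_{S_{iu}}(\nu_i)$, which has mean 1.

Fix $\alpha$, and let $h_x(\nu)=y^\alpha(Sx+\nu)-C^\alpha x$. Write $e_u$ for the database containing only $u$. A change of variables gives $\mathbb Eh_{x+e_u}=\mathbb E[h_xL^u]-C^\alpha e_u$, so
$$C^\alpha e_u=\mathbb E[h_x(L^u-1)]+\mathbb Eh_x-\mathbb Eh_{x+e_u}.$$
Average this over $x\in\{0,\dots,n-1\}^U$. The vectors $\mathbb Eh_x$ are uniformly bounded, so the last two terms telescope to $O(1/n)$.

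The averages of the $h_x$ have squared $L^2$ norm at most $n_\alpha\sigma_\alpha^2$. A weak limit $h^\alpha$ along a subsequence therefore satisfies
$$C^\alpha e_u=\mathbb E[h^\alpha(L^u-1)]\quad\text{for all }u,\qquad\mathbb E\|h^\alpha\|^2\le n_\alpha\sigma_\alpha^2.\tag{6}$$
In particular, $\sigma_\alpha>0$.

*A new strategy.* Transfer the Haar basis of $[0,1]$ to the Laplace distribution through its distribution function. The function $L_s$ is monotone, with total variation $2\sinh|s|$. Its Haar coefficient on a dyadic interval of length $2^{-j}$ has absolute value at most $2^{-j/2-1}$ times its oscillation on that interval. For $|s|\le1$, the absolute values of its nonconstant coefficients thus sum to at most
$$\sinh|s|\sum_{j\ge0}2^{-j/2}\le4.1\,|s|.$$
Let $S'_u$ be the vector of coefficients of $L^u-1$ in the product Haar basis. Since $\varepsilon\le1$,
$$\|S_u'\|_1\le\prod_i(1+4.1|S_{iu}|)-1\le e^{4.1\varepsilon}-1\le59.5\,\varepsilon.$$
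Expand $h^\alpha$ in the same basis. By Parseval's identity, (6) becomes $C^\alpha=R'^\alpha S'$ with $\|R'^\alpha\|_F^2\le n_\alpha\sigma_\alpha^2$. The matrix $S'$ has countably many rows and does not depend on $\alpha$.

*Truncation.* Keep the first $m$ rows of $S'$. The residual $E_m^\alpha$ in the factorization tends to zero as $m\to\infty$. Append the rows of $\frac\varepsilon2I$, with recovery matrix $\frac2\varepsilon E_m^\alpha$, to make the factorization exact.

With standard Laplace noise and $m$ large, this is a linear mechanism with privacy $60\varepsilon$ and errors at most $1.5\sigma_\alpha$. Multiplying the noise by 60 proves the theorem. ∎

**Proof of Theorem 4.3.** Let $\delta=(\ell/q)^{1/8}\le\frac12$. Put $\mu_i=\mathbb E|s_i|$ under the uniform distribution, so that $\sum_i\mu_i\le1$. Let $c_{i\alpha}=C^\alpha s_i/|U|$, and note that $\|c_{i\alpha}\|\le\mu_i$.

Call row $i$ *heavy* for $\alpha$ if $n_\alpha\mu_i>1/\delta$, *light* if $n_\alpha\mu_i<\delta^3$, and *matched* otherwise. Let $m_\alpha\le1$ be the sum of $\|c_{i\alpha}\|$ over the matched rows.

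*Only matched rows matter.* Let $r_{i\alpha}$ be the columns of $R^\alpha$. Multiplying $C^\alpha=R^\alpha S$ on the right by $(C^\alpha)^T/|U|$ gives
$$I/n_\alpha=\sum_ir_{i\alpha}c_{i\alpha}^T.$$
There are at most $\delta n_\alpha$ heavy rows. Multiply on the right by the projection onto the orthogonal complement of their vectors $c_{i\alpha}$. The left side then has $\Phi\ge(1-\delta)n_\alpha^{1/3}$.

The light rows satisfy $\sum\mu_i^2\le\delta^3/n_\alpha$. Apply (2), with the matched rows in the first term and the light rows in the second. With Hölder's inequality, this gives
$$(1-\delta)\,n_\alpha^{1/3}\le\|R^\alpha\|_F^{2/3}\,(m_\alpha^{2/3}+\delta).$$
By (1), $g_\alpha\le m_\alpha+O(\delta)$.

*Each row is counted about once.* Fix a nonzero row $i$, and let $P$ be the distribution on $U$ proportional to $|s_i|$. Since $|s_i|\le1$, it is at most $1/\mu_i$ times the uniform distribution.

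For each $\alpha$ to which $i$ is matched, let $H_\alpha$ be the union of the cells of $\alpha$ with $P$-mass at least $\delta^2$. There are at most $\delta^{-2}$ such cells. The squared masses of the other cells sum to at most $\delta^2$, so
$$\|c_{i\alpha}\|\le\mu_i\,(P(H_\alpha)+\delta).$$
Suppose $i$ is matched to distinct $\alpha$ and $\beta$. The union $\alpha\cup\beta$ strictly contains at least one of them, so $n_{\alpha\cup\beta}\,\mu_i\ge q\delta^3$. The set $H_\alpha\cap H_\beta$ consists of at most $\delta^{-4}$ cells of $\alpha\cup\beta$. Hence
$$P(H_\alpha\cap H_\beta)\le\delta^{-7}/q=\delta/\ell.$$
Bonferroni's inequality now gives $\sum_\alpha P(H_\alpha)\le1+\ell\delta$, where the sum is over matched $\alpha$.

Summing over rows yields $\sum_\alpha m_\alpha\le1+2\ell\delta$. Therefore $G\le1+O(\ell\delta)$, as claimed. ∎
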